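# One Trusted Number: Polylogarithmic Proofs for Distribution Properties from a Bound on the Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted prover can establish any label-invariant property of an unknown distribution over $[N]$ using $\widetilde O(\sqrt N)$ samples and communication [Herman and Rothblum, STOC 2022]. In general, $\Omega(\sqrt N)$ samples are necessary. We show that a single number accounts for this barrier.

Suppose the verifier has a trusted lower bound on the Shannon entropy that is tight to within $\varepsilon^2/16$. Then the distance to every label-invariant property can be verified up to error $\varepsilon$, with two messages and $\mathrm{poly}(\log N,1/\varepsilon)$ samples and communication. The required accuracy is optimal up to a constant factor.

Our main result determines what this number is worth. Up to polynomial factors in cost and accuracy, it is equivalent to *forking access*: an oracle that answers adaptive questions about hidden samples and resamples them conditioned on its answers, within a fixed budget and in view of the prover. As a consequence, given the entropy to inverse-polynomial accuracy, every problem with a two-message proof has a proof for its complement, with polynomial overhead in samples and communication. Without the number, this is false.

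The trust can be removed. With one prover this costs $\widetilde O(\sqrt N)$ times a polynomial in the inverse accuracy. With two provers, one of whom is honest, the dependence on $N$ stays polylogarithmic.

## 1 Introduction

Why is it expensive to verify a claim about an unknown distribution? Consider a verifier that draws i.i.d. samples from a distribution $D$ over $[N]$ and talks to an untrusted prover who knows $D$ [CG18]. Herman and Rothblum [HR22] showed that $\widetilde O(\sqrt N)$ samples and bits suffice for every label-invariant property. This number of samples is essentially necessary. For a distribution over $n$-bit records it is $2^{n/2}$.

They also pointed out an asymmetry. An upper bound on the entropy $\mathsf H(D)$ can be verified with $\mathrm{polylog}\,N$ samples, whereas a lower bound takes about $\sqrt N$. Verification with black-box samples is therefore not closed under complement. In the *white-box* setting, where the verifier holds a circuit that samples $D$, both bounds are easy to verify.

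We ask whether entropy lower bounds are one obstacle among many, or whether overcoming them would be enough.

### 1.1 Our Results

We show that it is enough for all label-invariant properties, for the complements of all two-message proofs, and for a larger class that we characterize.

Give both parties a number $h$. A proof system is **entropy-aided with slack $\delta$** if it is sound whenever $h\le \mathsf H(D)$, and complete whenever $\mathsf H(D)-\delta\le h\le\mathsf H(D)$. The verifier thus trusts one inequality, which does not depend on the claim being proved. Entropy is measured in nats.

**Theorem 1.1 (Label-invariant properties).** *There is a two-message protocol with inputs $N$, $h$ and $\varepsilon\in(0,1)$, in which the verifier either rejects or outputs a short description of a histogram. Call the output* correct *if it determines the distance from $D$ to every label-invariant property up to $\pm\varepsilon$.*

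- *Completeness: if $h\ge \mathsf H(D)-\varepsilon^2/16$ and the prover is honest, the verifier rejects with probability at most $0.1$.*
- *Soundness: if $h\le\mathsf H(D)$, then for every prover the probability of an incorrect output is at most $0.1$.*
- *Complexity: the verifier's samples, communication and time are $\mathrm{poly}(\log N,1/\varepsilon)$. The honest prover's samples and time are $N\cdot\mathrm{poly}(\log N,1/\varepsilon)$.*

As in [HR22], computing the distance from the histogram to a given property is a separate step, whose running time depends on the property.

#### 1.1.1 The Exact Power of One Number

A *forking verifier* works with a hidden state, which consists of $s$ samples from $D$ and some random bits. It may ask any yes/no question about the state. It may also *fork* the state into two copies, each drawn independently conditioned on the answers so far.

The verifier starts with $L$ tickets. Every copy must hold a ticket, and a fork divides a copy's tickets between its two successors. All choices may be adaptive. The verifier may also talk to a prover, who sees the questions and the answers. The *size* of such a proof system is the sum of $L$, the length of the state, and the length of the conversation (Definition 3.1).

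**Theorem 1.2 (Main result: entropy is equivalent to forking).** *For every promise problem about distributions over $[N]$:*

1. *A forking proof of size $T$, with $s$ samples per state and $L$ tickets, yields an entropy-aided proof with slack $1/(40000\,sL)$. Its samples, coins and communication are $\mathrm{poly}(T)$.*
2. *An entropy-aided proof with slack $\delta$ that uses at most $T$ samples, coins and bits of communication yields a forking proof of size $\mathrm{poly}(T,\log N,1/\delta)$.*

The first transformation preserves the verifier's running time up to polynomial factors, provided that its questions can be evaluated efficiently. A forking verifier can estimate the best acceptance probability of any two-message protocol. This leads to the next theorem.

**Theorem 1.3 (Closure under complement).** *Suppose a promise problem has an ordinary proof system that uses at most $T\ge\log N$ samples, coins and bits of communication. Then its complement has an entropy-aided proof with slack $1/T'$ and at most $T'$ samples and bits of communication, where:*

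1. *$T'=\mathrm{poly}(T)$ if the original system has two messages;*
2. *$T'=\mathrm{poly}(T,2^b)$ if the original prover sends $b$ bits in total, over any number of rounds.*

Both items fail without $h$. Farness from uniform has a two-message proof with $O(1)$ samples and prover bits, while uniformity needs $\Omega(\sqrt N)$ samples [CG18, CPS+25].

**Corollary 1.4 (Removing the trust).** *A valid $h$ with slack $\delta$ can be obtained, with high probability:*

1. *from one untrusted prover, using $\widetilde O(\sqrt N)\cdot\mathrm{poly}(1/\delta)$ samples and bits (the verifier may reject a dishonest prover);*
2. *from two provers, at least one of whom is honest, using $\mathrm{poly}(\log N,1/\delta)$ samples and bits;*
3. *at no cost, if $D$ is promised to be uniform over a set of known size.*

Item 1 gives results in the standard model. Every forking proof of size $T$ becomes a statistically sound proof of cost $\widetilde O(\sqrt N)\cdot\mathrm{poly}(T)$. This covers claims that are not label-invariant, such as entropies and distances of arbitrary functions of several samples, and values of decision problems with a constant number of stages (Section 6).

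Item 3 applies to a table with a known number of distinct $n$-bit rows. There, $\mathrm{poly}(n,1/\varepsilon)$ random rows suffice to verify the histogram of any column.

#### 1.1.2 Further Remarks

**Entropy lower bounds are complete.** Any protocol for entropy lower bounds, on any family of distributions, can supply $h$ to the theorems above. Conversely, an entropy lower bound is a label-invariant claim, and its complement has a two-message proof [HR22, Theorem 5.3]. In this sense it is a hardest problem in both classes. The number $h$ need not be secret, so one certification serves any number of later verifiers.

**The slack is optimal.** With slack $4\varepsilon^2$, verifying uniformity still takes $\Omega(\sqrt N/\varepsilon^2)$ samples. For $s=1$, the slack $\Theta(1/L)$ in Theorem 1.2 is also optimal (Appendix A).

**Limits.** Theorem 1.2 produces protocols with polynomially many rounds, and its honest prover may take time exponential in the length of the state. The verifier in Theorem 1.3(1) may take time exponential in the length of the original prover's message. We make no claim for all efficiently decidable properties.

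### 1.2 Wider Perspective

**Proofs for distributions.** Later work made the prover of [HR22] efficient [HR23]. General classes of properties were treated at cost $N^{1-\Omega(1)}$ with statistical soundness [HR24], and at cost $\widetilde O(\sqrt N)$ with computational soundness [HR25]. Biswas, Bun, Canonne and Sivakumar [BBCS25] reach polylogarithmic sample complexity by giving the verifier conditional queries. Our verifier has only ordinary samples and one number.

**White box and black box.** In the white-box setting, entropy difference and statistical difference are complete for statistical zero knowledge, which is closed under complement [SV03, GV99, Oka00]. Canonne et al. [CPS+25] show that the reduction between these two problems has no black-box analogue. Goldreich and Rothblum [GR25] separate verification with samples from verification with queries to a sampler.

The closest precedent for our results is due to Haitner, Mahmoody and Xiao [HMX10]. In the white-box setting they verify histograms and simulate the constant-depth Sam oracle of [HHRS07], on which our forking oracle is modeled. Their verifier evaluates the sampler on inputs supplied by the prover, which ours cannot do. Theorem 1.3(2) parallels a white-box theorem of Goldreich, Vadhan and Wigderson [GVW02].

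**Sources of the techniques.** Using a trusted average to turn one-sided guarantees into two-sided ones goes back to Feigenbaum and Fortnow [FF93]; see also [BT06]. Scoring rules are the basis of rational proofs [AM12]. It is known that entropy and cross-entropy together certify closeness to a *fixed* distribution [BFNV19]. Hiding a real sample among simulated ones appears in [GRSY21]. Our contribution is to make these ideas work against an adaptive prover who has committed to nothing, across a whole tree of conditional samples.

## 2 Technical Overview

**Predictions define a distribution.** Let the verifier reveal a sample $x$ one bit at a time, and let the prover predict each bit before it is revealed. Every prover strategy defines a distribution $Q$, where $Q(x)$ is the product of the probabilities assigned to the bits of $x$. The expected logarithmic loss is
$$\mathbb E\ln(1/Q(x))=\mathsf H(D)+\mathrm{KL}(D\|Q).$$
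A cheating prover can only increase this loss. If the loss is close to a trusted lower bound on $\mathsf H(D)$, the predictions must be close to the true conditional probabilities. The same holds for any adaptive sequence of questions that ends by identifying $x$.

**Simulating forks.** The verifier cannot resample conditioned on earlier answers. Instead it secretly attaches its real sample to one random ticket. For the copy holding that ticket, it answers questions using the real sample. For all other copies, it draws the answers from the prover's own predictions. It scores only the copy that holds the ticket.

The danger is that the prover may learn where the real sample is, and lie elsewhere. We show that its excess loss is exactly the KL divergence between the real run and a run that uses no sample at all. So a prover with small excess loss cannot tell the two apart. A stopping argument then shows that its predictions are accurate on all copies together.

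**Two messages.** For histograms we use a different decomposition. The entropy is an integral, over scales $t$, of the quantities $\sum_x\min(D(x),t)$. Each of them is the optimal loss in a two-message game. The prover can only overstate them, so a correct total forces nearly all of them to be correct. Their derivative in $t$ is the histogram.

**Organization.** Section 4 proves Theorem 1.2 and Section 5 proves Theorem 1.1. Section 6 proves Theorem 1.3 and Corollary 1.4.

## 3 Preliminaries

We identify $[N]$ with a subset of $\{0,1\}^n$, where $n=\lceil\log_2N\rceil$. Statistical distance is denoted $\Delta$. Message lengths are fixed in advance. Errors are at most $1/3$ unless stated otherwise, and can be reduced by sequential repetition. A cheating prover may be assumed deterministic. We treat real arithmetic as exact; inverse-polynomial precision suffices throughout.

We use Pinsker's inequality $\Delta(\alpha,\beta)\le\sqrt{\mathrm{KL}(\alpha\|\beta)/2}$. We also use the Azuma–Hoeffding inequality: for $Z_1,\dots,Z_R\in[0,Y]$, the average of $Z_i-\mathbb E[Z_i\mid\text{past}]$ exceeds $\eta$ in absolute value with probability at most $2e^{-2R\eta^2/Y^2}$.

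Finally, for every function $\varphi$ with values in $[0,1]$,
$$\mathbb E_\beta\varphi\le2\,\mathbb E_\alpha\varphi+2\min\{\mathrm{KL}(\alpha\|\beta),\mathrm{KL}(\beta\|\alpha)\}.\tag{1}$$
Indeed, $\beta\le2\alpha+2(\sqrt\beta-\sqrt\alpha)^2$ pointwise, and $\sum(\sqrt\alpha-\sqrt\beta)^2$ is at most either divergence.

**Definition 3.1 (Forking proof).** Fix $s,L\ge1$ and $\ell\ge0$. Let $\Omega=\{0,1\}^{sn+\ell}$, and let $P$ be the law of $s$ samples from $D$ followed by $\ell$ uniform bits. A *copy* is a pair $(A,I)$ with $A\subseteq\Omega$ and $\emptyset\ne I\subseteq[L]$. The verifier starts with the single copy $(\Omega,[L])$ and has two operations.

- **Ask** a question $B\subseteq\Omega$ of a copy $(A,I)$. The oracle answers 1 with probability $P(B\mid A)$, and 0 otherwise. Accordingly, $A$ is replaced by $A\cap B$ or by $A\setminus B$.
- **Fork** a copy $(A,I)$ into $(A,I')$ and $(A,I'')$, where $I'$ and $I''$ partition $I$.

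The verifier may toss coins and exchange messages with a prover, who sees all operations and answers. Completeness and soundness are defined as usual. Operations are named in an agreed encoding, which may depend on the conversation so far. Let $c$ bound the total length of the operations, answers and messages, and also the number of coin tosses. The *size* is $sn+\ell+L+c$.

Note that $\mathsf H(P)=s\,\mathsf H(D)+\ell\ln2$.

## 4 Main Result

### 4.1 A Single Run

Fix a forking verifier $F$ and a power of two $m\ge4$.

> **Figure 1: One run.**
>
> 1. The verifier draws $\omega\sim P$ and a uniform ticket $u\in[L]$. It keeps both secret.
> 2. It runs $F$, announcing the operations and relaying the messages. When $F$ asks $B$ of a copy $(A,I)$:
>    - The prover sends a prediction $q\in\{1/m,\dots,(m-1)/m\}$.
>    - If $u\in I$, the answer is $\mathbf 1[\omega\in B]$. Otherwise the answer is 1 with probability $q$, using fresh coins.
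>    - The verifier announces the answer.
> 3. After $F$ reaches its verdict, the verifier asks every copy for each of the $sn+\ell$ bits of the state, in the same way.
> 4. The **loss** is a sum over the questions with $u\in I$. Such a question contributes $\ln(1/q)$ if its answer was 1, and $\ln(1/(1-q))$ otherwise.

At most $k=c+sn+\ell$ questions contribute, so the loss lies in $[0,k\ln m]$.

A prover strategy for Figure 1 is also a strategy against $F$ with the true oracle: it keeps its predictions to itself. We call that interaction the *ideal run*.

**Lemma 4.1.** *Fix any prover strategy, and let $e=\mathbb E[\mathrm{loss}]-\mathsf H(P)$. Then $e\ge0$, and the transcript of the run is within statistical distance $10\sqrt{Le}$ of the transcript of the ideal run.*

*Proof.* A transcript is determined by the coins of $F$ and the sequence of answers. Before the $i$-th answer is drawn, the copy $(A_i,I_i)$, the question $B_i$ and the prediction $q_i$ are already determined. Put $p_i=P(B_i\mid A_i)$, or $p_i=q_i$ if $P(A_i)=0$. Let $d_i=\mathrm{KL}(\mathrm{Ber}(p_i)\|\mathrm{Ber}(q_i))$, and set
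$$W=\sum_id_i,\qquad W_u=\sum_{i:\,u\in I_i}d_i .$$
Every $I_i$ is nonempty, so $W\le\sum_uW_u$.

We compare three kinds of laws on transcripts.

- Under $\mu_0$, every answer is drawn with probability $q_i$.
- Under $\mu_*$, every answer is drawn with probability $p_i$. This is the ideal run.
- Under $\mu_u$, the answer is drawn with probability $p_i$ if $u\in I_i$, and with probability $q_i$ otherwise.

*Step 1: excess loss is divergence.* Fix the secret ticket $u$. Given the transcript so far, $\omega$ is distributed as $P$ conditioned on the set of the copy that holds $u$. This follows by induction, since the answers for other copies are drawn independently of $\omega$ given the past. Hence the real run has law $\mu_u$.

At the end of the run, the set of the copy that holds $u$ is $\{\omega\}$. The true probabilities of the answers with $u\in I_i$ therefore multiply to $P(\omega)$. So $\ln(\mu_u/\mu_0)=\ln P(\omega)+\mathrm{loss}$. Taking expectations, and also applying the chain rule, gives
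$$\kappa_u:=\mathrm{KL}(\mu_u\|\mu_0)=\mathbb E[\mathrm{loss}\mid u]-\mathsf H(P)=\mathbb E_{\mu_u}W_u .$$
Thus $\kappa:=\sum_u\kappa_u=Le$, and in particular $e\ge0$.

*Step 2: combining the tickets.* Let $\varphi=\min(1,4W)$. By (1),
$$\mathbb E_{\mu_0}\min(1,4W_u)\le8\,\mathbb E_{\mu_u}W_u+2\kappa_u=10\kappa_u .$$
Summing over $u$ gives $\mathbb E_{\mu_0}\varphi\le10\kappa$.

*Step 3: stopping.* Let $\mu'$ use $p_i$ as long as $d_1+\dots+d_i\le1/4$, and use $q_i$ from then on. Put $\kappa'=\mathrm{KL}(\mu'\|\mu_0)$. The chain rule and (1) give
$$\kappa'\le\mathbb E_{\mu'}\min(\tfrac14,W)=\tfrac14\,\mathbb E_{\mu'}\varphi\le\tfrac12\,\mathbb E_{\mu_0}\varphi+\tfrac12\kappa' .$$
Hence $\kappa'\le10\kappa$, and another use of (1) gives $\mathbb E_{\mu'}\varphi\le40\kappa$.

The laws $\mu'$ and $\mu_*$ agree on every transcript with $W\le1/4$. Therefore
$$\Delta(\mu',\mu_*)\le\mu'(W>1/4)\le\min(1,40\kappa)\le\sqrt{40\kappa}.$$
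Applying Pinsker's inequality to the other two distances, for every $u$,
$$\Delta(\mu_u,\mu_*)\le\Delta(\mu_u,\mu_0)+\Delta(\mu_0,\mu')+\Delta(\mu',\mu_*)\le\sqrt{\kappa/2}+\sqrt{5\kappa}+\sqrt{40\kappa}\le10\sqrt\kappa .$$
Averaging over $u$ finishes the proof. ∎

**Claim 4.2.** *A prover who knows $D$ can achieve $e\le4k/m$, whatever messages it sends to $F$.*

*Proof.* When the true probability is $p$, predict $q=(\lfloor(m-2)p\rfloor+1)/m$. If $P(A)=0$, predict $1/2$. In the first case $q\ge(1-2/m)p$ and $1-q\ge(1-2/m)(1-p)$. The loss is therefore at most
$$\ln(1/P(\omega))+k\ln\tfrac m{m-2}\le\ln(1/P(\omega))+4k/m.\qquad∎$$

### 4.2 Proof of Theorem 1.2(1)

Set $\theta=1/(40000L)$, so that the slack is $\theta/s$. Let $m$ be the least power of two with $m\ge4k/\theta$, and let $R=\lceil4(k\ln m/\theta)^2\rceil$.

The verifier performs $R$ runs one after another, with fresh samples and coins. It accepts if both of the following tests pass.

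- **Loss test.** The average loss is at most $sh+\ell\ln2+3\theta$.
- **Verdict test.** $F$ accepts in at least half of the runs.

Let $e_j$ be the excess loss of the prover's strategy in run $j$, given the earlier runs. Let $\bar e$ be the average of the $e_j$. By Azuma–Hoeffding, with probability at least $0.99$ both of the following hold:

- the average loss is within $\theta$ of $\mathsf H(P)+\bar e$;
- the fraction of accepting runs is within $1/20$ of the average conditional acceptance probability.

Assume that they do.

**Completeness.** The prover follows the honest strategy for $F$ and predicts as in Claim 4.2. Then every $e_j\le\theta$. Since $\mathsf H(P)\le sh+\ell\ln2+\theta$, the loss test passes. By Lemma 4.1, each run accepts with probability at least $2/3-10\sqrt{L\theta}=2/3-1/20$. So the verdict test passes too.

**Soundness.** Suppose that $D$ is a NO instance, that $h\le\mathsf H(D)$, and that the loss test passes. Then $\bar e\le4\theta$. Every ideal run accepts with probability at most $1/3$. By Lemma 4.1 and concavity of the square root, the fraction of accepting runs is at most
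$$\tfrac13+10\sqrt{L\bar e}+\tfrac1{20}\le\tfrac13+\tfrac1{10}+\tfrac1{20}<\tfrac12 .$$
The verifier rejects.

**Complexity.** The verifier uses $sR$ samples. Each run exchanges $O((c+L(sn+\ell))\log m)$ bits. These quantities and the number of coins are polynomial in the size. ∎

### 4.3 Proof of Theorem 1.2(2)

**Claim 4.3.** *For every $g:\Omega\to\{0,1\}^w$, a forking verifier without a prover can estimate $\mathsf H(g(P))$ to within $\eta$ with probability $0.99$. The size is $\mathrm{poly}(sn,\ell,w,1/\eta)$.*

*Proof.* Let $H_2$ be the binary entropy function. By the chain rule,
$$\mathsf H(g(P))=\sum_{j\le w}\mathbb E\,H_2\big(\Pr[g_j=1\mid g_1,\dots,g_{j-1}]\big).$$
For each $j$, take $t$ copies of the initial state and ask each for $g_1,\dots,g_{j-1}$. Fork each of these into $t$ copies and ask them for $g_j$. Apply $H_2$ to each of the $t$ observed frequencies, and average the results.

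We have $|H_2(a)-H_2(a')|\le H_2(|a-a'|)$ whenever $|a-a'|\le1/2$. Hoeffding's inequality and a union bound then show that $t=\mathrm{poly}(w/\eta)$ gives error at most $\eta/w$ in every term. ∎

Now let $V$ be an entropy-aided verifier with slack $\delta$. Let the hidden state consist of its samples and coins. The forking verifier sets one copy aside. It uses the others to estimate $\mathsf H(D)$ to within $\delta/2$, and subtracts $\delta/2$ to obtain $h$.

It then simulates $V$ on the reserved copy. Each bit that $V$ sends, including its verdict, is a question about the state, determined by the conversation so far. The prover learns exactly what it would learn from $V$, together with independent information about the other copies. So completeness and soundness carry over, with additional error $0.01$. A constant number of repetitions restores the error bound. ∎

## 5 A Two-Message Protocol for Label-Invariant Properties

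### 5.1 Relating Histograms to Entropy

For $t>0$ define
$$\nu_D(t)=|\{x:D(x)>t\}|,\qquad M_D(t)=\sum_x\min(D(x),t)=\int_0^t\nu_D .$$
The function $\nu_D$ is non-increasing and has integral 1. The function $M_D$ is non-decreasing, is at most $Nt$, and equals 1 for $t\ge1$.

**Claim 5.1.** *For distributions $D$ and $G$ over $[N]$:*

1. *$\min_\pi\Delta(D,\pi(G))=\frac12\|\nu_D-\nu_G\|_1$, where $\pi$ ranges over the permutations of $[N]$.*
2. *$\int_0^1M_D(t)\,dt/t=1+\mathsf H(D)$.*
3. *$M_D(t)=\min_{A\subseteq[N]}\big(1-D(A)+t|A|\big)$, and the minimum is attained at $A=\{x:D(x)>t\}$.*

*Proof.* For (1), $\sum_x|D(x)-G(x)|$ is the integral over $t$ of the size of the symmetric difference of $\{D>t\}$ and $\{G>t\}$. That size is at least $|\nu_D(t)-\nu_G(t)|$, with equality when $D$ and $G$ are sorted in the same order.

For (2), sum the identity $\int_0^1\min(p,t)\,dt/t=p+p\ln(1/p)$ over the probabilities of $D$.

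For (3), each $x$ contributes $t$ if it is in $A$, and $D(x)$ otherwise. ∎

By item (1), it suffices to output a function $\tilde\nu$ with $\|\tilde\nu-\nu_D\|_1\le2\varepsilon$. Then $\inf_{G\in\Pi}\frac12\|\tilde\nu-\nu_G\|_1$ is within $\varepsilon$ of the distance from $D$ to any label-invariant property $\Pi$.

### 5.2 The Protocol

Set $\delta=\varepsilon^2/16$, $J=\lceil\ln(N/\delta)/\delta\rceil$ and $\eta=1/J$. Put $t_j=e^{-j\delta}$, so that $Nt_J\le\delta$.

Choose $R=O(J^4\log J)$ large enough that an average of $R$ independent $[0,8J]$-valued variables deviates from its mean by more than $\eta/2$ with probability at most $1/(100J)$.

> **Figure 2: Verifying the histogram.**
>
> For each $j\in\{0,\dots,J-1\}$, run $R$ independent trials with $t=t_j$. All trials are run in parallel.
>
> 1. Let $B$ be the power of two in $[1/t,2/t)$. The verifier draws a pairwise independent hash function $f:[N]\to[B]$, and secretly declares the trial *real* or *dummy* with equal probability. In a real trial it draws $x\sim D$ and sets $y=f(x)$. In a dummy trial it draws $y$ uniformly. It sends $(f,y)$.
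> 2. The prover sends a list $\Lambda\subseteq f^{-1}(y)$ of at most $2J$ elements. An invalid list is treated as empty.
> 3. The loss is $2\cdot\mathbf 1[x\notin\Lambda]$ in a real trial, and $2tB|\Lambda|$ in a dummy trial.
>
> Let $a_j$ be the average loss at scale $t_j$. The verifier rejects if $\delta\sum_ja_j>1+h+4\delta$.
>
> Otherwise it defines $\widetilde M$ to be $a_j$ on $(t_{j+1},t_j]$, to be $0$ on $(0,t_J]$, and to be $1$ on $(1,\infty)$. It outputs
> $$\tilde\nu(t)=\frac{\widetilde M((1+\varepsilon)t)-\widetilde M(t)}{\varepsilon t}.$$

The output is described by $J$ numbers, and every loss lies in $[0,8J]$. The verifier's samples, communication and time are $\mathrm{poly}(J)$.

### 5.3 Proof of Theorem 1.1

Consider a single trial with $f$ fixed. Let $A$ be the union, over all $y$, of the lists that a given strategy sends. Lists for different values of $y$ are disjoint, so
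$$\mathbb E[\mathrm{loss}]=1-D(A)+t|A|\ge M_D(t).\tag2$$

**Completeness.** With probability $0.99$, the empirical distribution $G$ of $O(N/\eta^2)$ samples satisfies $\Delta(G,D)\le\eta/4$. The honest prover learns such a $G$ and sets $A_t=\{x:G(x)>t\}$. It sends $A_t\cap f^{-1}(y)$ if this set has at most $2J$ elements, and the empty list otherwise. This takes time $N\cdot\mathrm{poly}(J)$.

By Claim 5.1(3),
$$1-D(A_t)+t|A_t|\le M_G(t)+\eta/4\le M_D(t)+\eta/2 .$$
Since $|A_t|\le1/t\le B$, an element of $A_t$ shares its cell with at most one other element of $A_t$ in expectation. By Markov's inequality, it is dropped with probability at most $1/(2J)=\eta/2$. So the expected loss is at most $M_D(t)+\eta$.

With probability $0.99$ we therefore have $a_j\le M_D(t_j)+2\eta$ for all $j$. For $j\ge1$, monotonicity gives $\delta M_D(t_j)\le\int_{t_j}^{t_{j-1}}M_D(t)\,dt/t$. Hence
$$\delta\sum_ja_j\le\delta+(1+\mathsf H(D))+2\eta J\delta\le1+h+4\delta,$$
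and the verifier does not reject.

**Soundness.** For a challenge $(f,y)$, let $w(f,y)$ be the least conditional expected loss over all valid lists. By (2), $\mathbb E\,w\ge M_D(t)$.

Given the verifier's entire message, the lists are fixed and the hidden parts of the trials are independent. Each trial has conditional expected loss at least its value of $w$. Apply Hoeffding's inequality first to the values of $w$, and then to the losses given the message. With probability at least $0.98$,
$$a_j\ge M_D(t_j)-\eta\quad\text{for all }j .$$

Assume this event, and assume that the verifier does not reject. Put $E=\widetilde M-M_D$. Then $E=0$ above 1, $E\ge-\eta$ on $(t_J,1]$, and $E\ge-Nt$ on $(0,t_J]$. So the negative part of $E$ has integral at most $\eta J\delta+Nt_J\le2\delta$ with respect to $dt/t$.

The verifier's test, Claim 5.1(2) and the assumption $h\le\mathsf H(D)$ give $\int E\,dt/t\le4\delta$. Therefore
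$$\int_0^\infty|E(t)|\,\frac{dt}t\le8\delta .$$

Let $\nu'(t)=\big(M_D((1+\varepsilon)t)-M_D(t)\big)/(\varepsilon t)$. The measure $dt/t$ is invariant under scaling, so $\|\tilde\nu-\nu'\|_1\le16\delta/\varepsilon=\varepsilon$.

Also $\nu_D((1+\varepsilon)t)\le\nu'(t)\le\nu_D(t)$, which gives $\|\nu'-\nu_D\|_1\le1-1/(1+\varepsilon)\le\varepsilon$. Thus $\|\tilde\nu-\nu_D\|_1\le2\varepsilon$, as required. ∎

## 6 Applications

### 6.1 Closure Under Complement

The *value* of a protocol on $D$ is the largest acceptance probability over all provers. We take the hidden state $\omega$ to be the samples and coins of the protocol's verifier.

Call a verifier *oblivious* if its messages depend only on $\omega$. Every two-message verifier is oblivious. The next proposition uses the standard sampled-tree estimate [KMN02].

**Proposition 6.1.** *Fix a constant $r$. Consider an $r$-round protocol with an oblivious verifier and at most $T\ge\log N$ samples, coins and bits. A forking verifier without a prover can estimate its value to within $\varepsilon$, with probability $0.9$ and size $\mathrm{poly}(T,1/\varepsilon)$.*

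*Proof.* Let $y_1,\dots,y_r$ be the verifier's messages and $a_1,\dots,a_r$ the answers. Put $y_{r+1}=\omega$, let $a_{r+1}$ be empty, and let $v_{r+1}$ be the verdict. The value is $v_0$, where
$$v_j(y_{\le j},a_{\le j})=\mathbb E\Big[\max_{a_{j+1}}v_{j+1}(y_{\le j+1},a_{\le j+1})\ \Big|\ y_{\le j}\Big].$$

Build a tree of depth $r+1$. Each node at depth $j\le r$ is forked into $w$ copies, and each of these is asked for $y_{j+1}$. This takes $w^{r+1}$ tickets. Evaluate the recursion with averages over children in place of expectations.

There are at most $(r+1)w^r$ internal nodes, and at most $2^T$ sequences $a_{\le j}$ at each. Take $w=\mathrm{poly}(T,1/\varepsilon)$. By Hoeffding's inequality and a union bound, with probability $0.9$ the following holds for every node and every sequence: the average of the true quantity $\max v_{j+1}$ over the children is within $\varepsilon/(r+1)$ of $v_j$. Maxima and averages do not increase errors, so the error at the root is at most $\varepsilon$. ∎

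Taking $\varepsilon=0.1$ and accepting when the estimate is below $1/2$ decides the complement. Theorem 1.2(1) now gives Theorem 1.3(1). Theorem 1.3(2) follows in the same way from the next proposition.

**Proposition 6.2.** *Consider any protocol with at most $T\ge\log N$ samples, coins and bits, in which the prover sends $b$ bits. There is a forking proof of size $\mathrm{poly}(T,2^b)$ that is complete when the value is at most $1/3$, and sound when it is at least $2/3$.*

*Proof.* Treat the verdict as the last bit sent by the original verifier. Let $c$ be the length of the resulting transcript, and put $\eta=1/(36c)$.

An *iteration* keeps a partial transcript $\tau$, a main copy conditioned on $\tau$, and a claimed bound $v(\tau)$. It starts with the empty transcript and the bound $1/3$. At each position the prover sends $v(\tau0),v(\tau1)\in[0,1]$, both multiples of $\eta$.

- If the next bit belongs to the original prover, check that both bounds are at most $v(\tau)$. Then choose the bit uniformly.
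- If it belongs to the original verifier, let $p$ be its conditional probability of being 1. Fork $w$ copies off the main copy and use them to obtain an estimate $\hat p$. Check that $\hat p\,v(\tau1)+(1-\hat p)\,v(\tau0)\le v(\tau)+2\eta$. Then ask the main copy for the bit.

At the end, check that $v(\tau)$ is at least the verdict. Choose $w=\mathrm{poly}(c)$ so that all estimates in an iteration are $\eta$-accurate, except with probability $2^{-b}/30$. Perform $10\cdot2^b$ iterations, and accept if every check passes.

*Completeness.* The prover sends the true conditional values, rounded up to multiples of $\eta$. It sends 0 for a transcript of probability zero. Every check passes when the estimates are accurate, and they all are with probability at least $2/3$.

*Soundness.* Fix an optimal strategy for the original prover. In a given iteration, the uniformly chosen bits follow this strategy with probability $2^{-b}$. Condition on this event. The verdict is then 1 with probability at least $2/3$.

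Let $Z$ equal $v(\tau)$ until a check fails or an estimate is inaccurate, and let it equal 0 afterwards. Its expectation grows by at most $3\eta$ at each position, so it ends at most $1/3+3c\eta=5/12$. If the verdict is 1, all checks pass and all estimates are accurate, then $Z$ ends at 1.

So some check fails with conditional probability at least $2/3-5/12-1/30>1/5$. Each iteration therefore rejects with probability at least $2^{-b}/5$, and the overall acceptance probability is at most $e^{-2}$. ∎

### 6.2 Entropies, Distances and Decision Problems

Let $X_1,\dots,X_s$ be independent samples from $D$, and let $g,g'$ be public functions of them with $w$-bit outputs. Each of the following has an entropy-aided proof that bounds it from *both* sides, up to error $\varepsilon$. The samples, communication and inverse slack are $\mathrm{poly}(s,n,w,1/\varepsilon)$.

- **The entropy of $g(X_1,\dots,X_s)$.** Combine Claim 4.3 with Theorem 1.2.
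- **The distance of its distribution from any label-invariant property.** Obtain a valid entropy bound from the previous item, and then apply Theorem 1.1.
- **The statistical distance $d$ between the distributions of $g$ and $g'$.** The game in which the prover guesses which of the two produced a given output has value $(1+d)/2$. Apply Proposition 6.1 and Theorem 1.2.
- **The best success probability in a decision problem with a constant number of stages.** Here the data is a sample from $D$, and it is revealed in stages, with a $w$-bit action taken after each stage. This is the value of an oblivious protocol, so the same two results apply.

### 6.3 Proof of Corollary 1.4

For item 1 we use [HR22, Theorem 1.1]. For every $\sigma>0$, it gives a protocol with $\widetilde O(\sqrt N)\cdot\mathrm{poly}(1/\sigma)$ samples and communication. With high probability, this protocol accepts an honest claim about $\mathsf H(D)$ and rejects any claim that is off by at least $\sigma$. Run it with $\sigma=\delta/2$, and subtract $\delta/2$ from the accepted claim.

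For item 2, use Figure 1 with $s=L=1$, $\ell=0$, $m\ge16n/\delta$, and a verifier $F$ that halts at once. By Lemma 4.1, every strategy has expected loss at least $\mathsf H(D)$. By Claim 4.2, the honest strategy has expected loss at most $\mathsf H(D)+\delta/4$.

Perform $\mathrm{poly}(n,1/\delta)$ runs with each prover, so that with high probability each average loss is within $\delta/4$ of its average conditional expectation. The smaller of the two averages then lies in $[\mathsf H(D)-\delta/4,\ \mathsf H(D)+\delta/2]$. Subtracting $\delta/2$ gives a valid $h$.

For item 3, let $h$ be the logarithm of the size of the set. ∎

## A Lower Bound on the Accuracy of the Trusted Number

**Proposition A.1.** *Let $N$ be even and $0<\varepsilon\le1/2$. An entropy-aided proof with slack $4\varepsilon^2$ that accepts the uniform distribution $U$, and rejects all distributions at distance at least $\varepsilon$ from it, uses $\Omega(\sqrt N/\varepsilon^2)$ samples.*

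*Proof.* Split $[N]$ into pairs. Let $\mathcal F$ be the family of distributions that give the two elements of each pair the probabilities $(1\pm2\varepsilon)/N$, in either order. Distinguishing $U$ from $\mathcal F$ without a prover takes $\Omega(\sqrt N/\varepsilon^2)$ samples [Pan08].

Every $D\in\mathcal F$ is at distance $\varepsilon$ from $U$, and satisfies
$$\ln N-\mathsf H(D)=\mathrm{KL}(D\|U)\le\chi^2(D\|U)=4\varepsilon^2 .$$
With $h=\ln N-4\varepsilon^2$, the proof system must therefore be complete for $U$ and sound for all of $\mathcal F$. As in [CG18] and [HR22, Theorem B.1], a tester can simulate the honest prover for $U$ on its own. It then distinguishes $U$ from $\mathcal F$ using only the verifier's samples. ∎

A forking verifier distinguishes $U$ from $\mathcal F$ with $s=1$ and $L=O(1/\varepsilon^2)$ tickets. It asks which pair the sample lies in, forks, and estimates the bias within that pair. So for $s=1$, the slack in Theorem 1.2(1) cannot be increased by more than a constant factor.
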